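\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}

\title{Optimal widths for neural SDEs: sharp approximation rates\\ for Barron-type coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many neurons a neural stochastic differential equation (neural SDE) needs to follow the paths of a $d$-dimensional diffusion with Barron-type coefficients, $d\ge2$, up to a mean square error $\varepsilon$. For every Lipschitz sigmoidal activation function, one hidden layer of width $O(\varepsilon^{-d/(d+1)})$ suffices. For two-factor models this lowers the bound $O(\varepsilon^{-2})$ of Cuchiero, Flonner and Kurt to $O(\varepsilon^{-2/3})$. For time-homogeneous equations with non-degenerate noise and the usual sigmoids, the drift needs only $O(\varepsilon^{-d/(d+3)})$ neurons, so the solution is approximated at a faster rate than its own drift. We prove matching lower bounds for networks with controlled Lipschitz constants and outer weights. On the full coefficient class that we treat, the same exponents bound from below the number of bits of any approximation method.
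\end{abstract}

\noindent\textbf{Keywords:} neural SDE $\cdot$ universal approximation $\cdot$ Barron class $\cdot$ lower bounds $\cdot$ regularization by noise

\section{Introduction}

A \emph{neural SDE} is an It\^o equation whose drift and diffusion coefficients are neural networks. In mathematical finance such equations serve as flexible asset price models, which can be fitted to option prices and time series \cite{CKT,GSSSZ}. Setting up such a model requires a choice of network size. One would therefore like to know how many neurons are needed for a neural SDE $X^\theta$ to reproduce a given diffusion $X$, in the sense that
\[
\cE(X^\theta,X):=E\Big[\sup_{t\in[0,T]}|X^\theta_t-X_t|^2\Big]\le\varepsilon .
\]
Cuchiero, Flonner and Kurt \cite[Theorem 2.1]{CFK} address this question for two-dimensional equations with coefficients in Barron's class. They obtain a hidden layer of width of order $\varepsilon^{-2}$.

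We find the correct order in every dimension $d\ge2$. Theorem~\ref{th:main} shows that width $O(\varepsilon^{-d/(d+1)})$ is enough, which is $O(\varepsilon^{-2/3})$ for $d=2$. It covers the same activation functions as \cite{CFK} and a larger class of coefficients, which includes the affine ones. Theorem~\ref{th:noise} shows that non-degenerate noise reduces the width of the drift network further, to $O(\varepsilon^{-d/(d+3)})$, which is $O(\varepsilon^{-2/5})$ for $d=2$. For additive noise this is the size of the whole model. Theorem~\ref{th:lower} provides lower bounds with the same two exponents.

Both upper bounds come from one random network, whose neurons are so evenly spread that its increments are controlled on all of $\R^d$, uniformly in the width. Its error can then be evaluated along the true solution, which is independent of the network, and no restriction to a ball is needed. The error also has two small antiderivatives, which It\^o's formula converts into the gain for the drift. For the lower bounds we have to exclude that errors in the coefficients average out in time, or cancel each other, by more than this.

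\subsection{Relation to the literature}

The theorem of \cite{CFK} builds on two earlier results. Tao, Kang and Yau \cite{TKY} use Barron's estimate \cite{Barron} up to the exit time from a compact set. Kwossek, Pr\"omel and Teichmann \cite{KPT} prove a global universal approximation property, with error estimates but without a count of neurons. The Monte Carlo rate, that is a squared error of order $1/p$ for $p$ neurons, has been obtained for neural ODEs in \cite{LLLZ} and for fractional equations with Hurst index above $1/2$ in \cite{DMV}. We do not know of earlier lower bounds for the width of neural SDEs on Barron's class.

Much more is known about the approximation of functions. On bounded domains the squared error $p^{-1-1/d}$ is due to Makovoz \cite{Makovoz}; uniform versions and higher-order analogues are in \cite{KB,MSX,Siegel}. Such bounds can be inserted into the localization argument of \cite{KPT,CFK}, but the growing radius of the ball then enters the result. Monte Carlo rates on unbounded domains are proved in \cite{AD}. Our construction takes stratified sampling from \cite{Makovoz,KB}, and its combination with polynomial interpolation in the parameters of a neuron from Siegel and Xu \cite{SX}. Thus the exponent in Theorem~\ref{th:main} is that of Makovoz, and our contribution there is that it passes to global solutions of SDEs without loss.

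That a non-degenerate SDE feels its drift only in a negative Sobolev norm is a known form of regularization by noise. It rests on Zvonkin's transformation \cite{Zvonkin}, and Galeati and Ling \cite{GL} prove general estimates of this kind for uniformly elliptic equations. We use this idea with an explicit corrector, which allows for unbounded coefficients and does not need uniform ellipticity. The nearly orthogonal ridge functions behind our entropy bound go back to \cite{Makovoz,SX}. Our test functions are a variant of ridgelets, in which Cand\`es \cite{Candes} showed singularities along hyperplanes to be sparse.

The remainder is arranged as follows. Section~\ref{sec:model} contains the setting and the approximation theorem, and Section~\ref{sec:sampling} constructs the networks. Section~\ref{sec:noise} treats non-degenerate noise and Section~\ref{sec:lower} the lower bounds. Some variants are listed in Section~\ref{sec:variants}, and Section~\ref{sec:conclusion} concludes.

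\section{It\^o diffusions and their neural approximations}\label{sec:model}

Fix $T>0$, $d\ge2$, $x_0\in\R^d$ and a standard $d'$-dimensional Brownian motion $W$. We compare the solutions of
\begin{align}
\mathrm dX_t&=b(t,X_t)\dd t+\sigma(t,X_t)\dd W_t, & X_0&=x_0,\label{eq:sde}\\
\mathrm dX^\theta_t&=b^\theta(t,X^\theta_t)\dd t+\sigma^\theta(t,X^\theta_t)\dd W_t, & X^\theta_0&=x_0.\label{eq:nsde}
\end{align}
Equation \eqref{eq:nsde} is a neural SDE of width $p$ if each entry of $b^\theta(t,\cdot)$ and $\sigma^\theta(t,\cdot)$ is a network
\begin{equation}\label{eq:net}
x\mapsto c_0+\sum_{k=1}^pc_k\,\phi(a_k\cdot x+\beta_k)
\end{equation}
whose weights are piecewise constant in $t$. The activation function $\phi$ is always Lipschitz and sigmoidal, that is, it has limits $0$ at $-\infty$ and $1$ at $+\infty$. Hence \eqref{eq:nsde} has a unique strong solution, with finite moments.

We call $\phi$ \emph{regular} if $\phi''$ is a measure with $\int(1+|z|)^4|\phi''|(\mathrm dz)<\infty$. Examples are the logistic function (equivalently $\tanh$), the normal distribution function and the ramp $0\vee z\wedge1$. We call the network \eqref{eq:net} \emph{$\Lambda$-stable} if it is $\Lambda$-Lipschitz on $\R^d$ and
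\begin{equation}\label{eq:stable}
\sum_{k=1}^p|c_k|\Big(1+\frac{|\beta_k|}{1+|a_k|}\Big)^{-2}\le\Lambda .
\end{equation}
Condition \eqref{eq:stable} is weaker than the customary bound $\sum_{k\ge1}|c_k|\le\Lambda$ and puts no bound on the inner weights.

We write $[x]=1+|x|$ and $\Sp$ for the unit sphere of $\R^d$. Constants $K$ may change from line to line and never depend on $p$ or on the resolution $N$ used below. The symbols $\bE$ and $\mathbf P$ refer to auxiliary randomness that is independent of $W$.

\subsection{Approximation rate of neural SDEs}

Barron's class $\Gamma_C$ consists of the real functions $f(x)=\int e^{i\omega\cdot x}\tilde f(\omega)\dd\omega$ with $\int|\omega||\tilde f(\omega)|\dd\omega\le C$. We work with the class $\cR_C$ of functions
\begin{equation}\label{eq:class}
f(x)=f(0)+\int_\Sp\int_0^\infty\one_{\{w\cdot x>s\}}\,h(w,s)\dd s\,\mu(\mathrm dw),
\end{equation}
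where $\mu$ is a probability measure and $h$ is measurable with $|h|\le2C$. These functions are $2C$-Lipschitz.

The class $\cR_C$ contains every measurable mixture $f(0)+\int g_y(w_y\cdot x)\,\nu(\mathrm dy)$ with $w_y\in\Sp$, $1$-Lipschitz profiles $g_y$ vanishing at $0$, and a positive measure $\nu$ of mass at most $C$. Indeed,
\[
g_y(z)=\int_0^\infty\big(g_y'(s)\one_{\{z>s\}}-g_y'(-s)\one_{\{-z>s\}}\big)\dd s ,
\]
and the resulting signed measure in $(w,s)$ is dominated by $2C\mu\otimes\mathrm ds$, where $\mu$ is the normalized sum of the images of $\nu$ under $y\mapsto\pm w_y$. In particular $\cR_C$ contains the affine functions of slope at most $C$. It also contains $\Gamma_C$: take $\nu(\mathrm d\omega)=|\omega||\tilde f(\omega)|\dd\omega$, $w_\omega=\omega/|\omega|$ and $g_\omega(z)=(\cos(|\omega|z+\vartheta)-\cos\vartheta)/|\omega|$ with $\vartheta=\arg\tilde f(\omega)$.

\begin{theorem}\label{th:main}
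\textbf{(Approximation rate for neural SDEs)} Let $b$ and $\sigma$ be continuous, and suppose that for every $t\in[0,T]$
\begin{enumerate}
\item[1)] all entries of $b(t,\cdot)$ and $\sigma(t,\cdot)$ belong to $\cR_C$,
\item[2)] $|b(t,0)|\vee|\sigma(t,0)|\le L$.
\end{enumerate}
Then for every Lipschitz sigmoidal $\phi$ and every $p\ge1$ there is a neural SDE of width $p$ with
\[
\cE(X^\theta,X)\le K\,p^{-1-1/d},
\]
where $K$ depends only on $d,d',C,L,T,|x_0|$ and $\phi$. If $b$ and $\sigma$ do not depend on time, neither do the weights. If $\phi$ is regular, the networks are $K$-stable.
\end{theorem}

\begin{remark}
For $d=2$ the error $\varepsilon$ is reached with $p=O(\varepsilon^{-2/3})$. The hypotheses of \cite[Theorem 2.1]{CFK} imply ours. Here we read its third condition, as its proof does, as membership in $\Gamma_C$ for each $t$; time enters through the weights there as well. The proof below treats the entries separately. Multiples of one function may therefore share a network, which covers correlated Brownian motions. Any entry, such as the risk-neutral drift of a price, may also be left unchanged.
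\end{remark}

\begin{proof}
Suppose first that each entry $g$ of $b^\theta$ and $\sigma^\theta$ is Lipschitz in $x$ and satisfies
\[
|g(t,x)-g(t,y)|\le\Lambda(|x-y|+\delta)
\]
for some $\delta\ge0$. In the equation for $X^\theta-X$ add and subtract $b^\theta(s,X_s)$ and $\sigma^\theta(s,X_s)$. The inequalities of Cauchy--Schwarz, Doob and Gr\"onwall give
\begin{equation}\label{eq:gronwall}
\cE(X^\theta,X)\le K\bigg(\underbrace{E\sup_{t\le T}\Big|\int_0^t(b^\theta-b)(s,X_s)\dd s\Big|^2}_{(I)}
+\underbrace{E\int_0^T|\sigma^\theta-\sigma|^2(s,X_s)\dd s}_{(II)}+\delta^2\bigg),
\end{equation}
with $K$ depending only on $\Lambda,T,d,d'$. Only the true solution appears on the right.

We use the random networks of Theorem~\ref{th:net} below. Let $N$ be the largest integer for which its bound on the number of neurons is at most $p$, so that $N^d\ge p/K$. If $p$ is too small to allow $N\ge N_0$, replace each entry in what follows by its value at $x=0$ and enlarge $K$.

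By continuity and dominated convergence there is a partition of $[0,T]$ such that freezing time at its left end points changes $b(s,X_s)$ and $\sigma(s,X_s)$ by at most $N^{-(d+1)/2}$ in $L^2(\mathrm ds\otimes P)$. In the time-homogeneous case one interval suffices. On each interval replace each frozen entry by its random network. Since $\sup_tE[X_t]^\gamma\le K$, Fubini's theorem yields
\[
\bE\big[(I)+(II)\big]\le KN^{-d-1}.
\]
Some realization satisfies this bound. For it, \eqref{eq:gronwall} holds with $\Lambda=K$ and $\delta=N^{-(d+1)/2}$, and the claim follows.
\end{proof}

The following result was used in the proof. Here $\gamma=14d+76$.

\begin{theorem}\label{th:net}
Let $f\in\cR_C$ and let $N\ge N_0(d)$ be an integer. There is a random network $f_N$ with at most $KN^d$ neurons such that, for all $x,y\in\R^d$,
\[
\bE|f_N(x)-f(x)|^2\le K[x]^\gamma N^{-d-1},\qquad
|f_N(x)-f_N(y)|\le K\big(|x-y|+N^{-(d+1)/2}\big).
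\]
The second bound holds for every realization. If $\phi$ is regular, every realization is $K$-stable. The constant $K$ depends only on $d$, $C$ and $\phi$.
\end{theorem}

\section{Construction of the networks via stratified sampling}\label{sec:sampling}

Let $\pi=h\cdot(\mu\otimes\mathrm ds)$ be the measure in \eqref{eq:class}. Put
\[
H_0=\one_{(0,\infty)},\quad H_1(z)=z_+,\quad H_2(z)=\tfrac12z_+^2,\qquad R=N^{1/14},\quad \ell=R^3N^{-d}.
\]
For a function $\kappa$ on the shell $\{1/2\le|w|\le2\}$ let $\|\kappa\|$ be its $C^3$ norm. Theorem~\ref{th:net} needs only the case $j=0$, $\kappa=1$ of the next statement. The other cases are used in Section~\ref{sec:noise}.

\subsection{Sampling the neurons}

\begin{proposition}\label{pr:sample}
For $N\ge N_0(d)$ there are at most $KN^d$ random triples $(c_k,w_k,s_k)$, with $1/2\le|w_k|\le2$ and $s_k\ge0$, such that every realization satisfies
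\begin{gather}
\sum_k|c_k|\le KR,\qquad\sum_k|c_k|(1+s_k)^{-2}\le K,\label{eq:mass}\\
\sum_k|c_k|\one_{\{|w_k\cdot x-s_k-u|\le\ell\}}\le K\ell\qquad\text{for all }x\in\R^d,\ u\in\R.\label{eq:slab}
\end{gather}
Moreover, for $j\in\{0,1,2\}$ and all $\kappa$ and $x$,
\begin{equation}\label{eq:var}
\bE\Big|\sum_kc_k\kappa(w_k)H_j(w_k\cdot x-s_k)-\int\kappa(w)H_j(w\cdot x-s)\dd\pi\Big|^2\le K\|\kappa\|^2[x]^\gamma N^{-d-1-2j}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Cells.} Partition $\Sp$ into at most $KN^{d-1}$ Borel sets of diameter at most $1/N$, and split the restriction of $\mu$ to each set into as few equal parts as possible of mass at most $N^{1-d}$. This gives $\mu=\sum_i\mu_i$ with at most $KN^{d-1}$ non-zero terms. Let $v_i$ be a point of the set that carries $\mu_i$.

Define $r_0=0$ and $r_{l+1}=r_l+\delta_l$ with $\delta_l=(1+r_l)^2/N$, and keep the indices with $r_l<R$. For large $N$ these have $\delta_l\le1$, hence $(1+r_l)^{-1}-(1+r_{l+1})^{-1}\ge1/(2N)$. So at most $2N$ indices are kept. A cell $Q=(i,l)$ carries the measures $\bar\pi_Q=\mu_i\otimes\mathrm ds|_{[r_l,r_{l+1})}$ and $\pi_Q=h\bar\pi_Q$. There are at most $KN^d$ cells, and the mass $m_Q$ of $\bar\pi_Q$ satisfies
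\[
m_Q\le N^{1-d}\delta_l\le\bar m:=4R^2N^{-d}.
\]

\emph{The estimator.} For every cell draw two points $\xi_Q,\zeta_Q$ from $\bar\pi_Q/m_Q$, all independently. Let $\cI_Q$ be tensor product quadratic interpolation at the nodes
\[
\zeta_Q+(n_1/N,\dots,n_d/N,n_{d+1}\delta_l),\qquad n\in\{0,1,2\}^{d+1}.
\]
The cell and the nodes lie in the box $B_Q=\{|w-v_i|_\infty\le3/N\}\times[r_l,r_l+3\delta_l]$. On this box the Lagrange polynomials are bounded by $K$, and $1/2\le|w|\le2$ for large $N$. We use the interpolant as a control variate and set
\[
\hat\pi_Q(\psi)=\pi_Q(\cI_Q\psi)+m_Qh(\xi_Q)\,(\psi-\cI_Q\psi)(\xi_Q).
\]
This is a measure with $3^{d+1}+1$ atoms, each of weight at most $Km_Q$ in absolute value. Let $(w_k,s_k)$ be the atoms of all cells and $c_k$ their weights. Then \eqref{eq:mass} follows from $\sum_l\delta_l\le R+1$ and $\sum_l\delta_l(1+r_l)^{-2}\le2$.

\emph{Variance.} The variables $(\hat\pi_Q-\pi_Q)(\psi)$ are independent, and conditioning on $\zeta_Q$ shows that they are centred. They are bounded by $Km_Q$ times the uniform distance on $B_Q$ from $\psi$ to the quadratic polynomials. Take $\psi=\kappa(w)H_j(w\cdot x-s)$ with $\|\kappa\|=1$. It vanishes on $B_Q$ if $r_l\ge2|x|$. The other cells have total mass at most $2[x]$. For them, with $\varrho=K[x]^2/N$, we have $m_Q\le N^{1-d}\varrho$, and $\varrho$ bounds both the diameter of $B_Q$ and the oscillation of $w\cdot x-s$ on $B_Q$.

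If $w\cdot x-s$ has a zero in $B_Q$, then $|\psi|\le\varrho^j$ on $B_Q$. Such cells lie in $\{|w\cdot x-s|\le\varrho\}$, so their total mass is at most $2\varrho$. If there is no zero, the third derivatives of $\psi$ on $B_Q$ are bounded by $K[x]^2$, and Taylor's formula applies. Altogether
\[
\bE\Big|\sum_Q(\hat\pi_Q-\pi_Q)(\psi)\Big|^2\le KN^{1-d}\varrho\,\big(\varrho^{1+2j}+[x]^5\varrho^6\big)\le K[x]^{19}N^{-d-1-2j}.
\]
The part of $\pi$ not covered by the cells lies in $\{s\ge R\}$. Its contribution to the integral in \eqref{eq:var} is at most
\[
K[x]^3\one_{\{|x|>R\}}\le K[x]^3([x]/R)^{7(d+5)}=K[x]^{\gamma/2}N^{-(d+5)/2}.
\]
This proves \eqref{eq:var}.

\emph{Equidistribution.} Each atom defines the closed slab of all $z=(x,u)\in\R^{d+1}$ with $|w_k\cdot x-s_k-u|\le\ell$. Let $M(z)$ be the sum of $m_Q$ over the cells having an atom whose slab contains $z$. For \eqref{eq:slab} it suffices that $\sup_zM(z)\le K\ell$.

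For $n\in\{0,1,2\}$ the interval $[r_l,r_{l+1})+n\delta_l$ lies in $[r_l,r_{l+3})$, so these intervals cover each point at most three times. Integrating over $s$ first, we obtain $\bE M(z)\le K_1\ell$ with $K_1=6(3^{d+1}+1)$. The summands of $M(z)$ are independent and lie in $[0,\bar m]$. Since $e^y\le1+2y$ on $[0,1]$, we get $\bE e^{M(z)/\bar m}\le e^{2K_1\ell/\bar m}$, and so
\begin{equation}\label{eq:chernoff}
\mathbf P\big[M(z)>(2K_1+1)\ell\big]\le e^{-\ell/\bar m}=e^{-R/4}.
\end{equation}
The same bound holds when some cells are omitted from $M$.

Given $z$, let $z^*$ be the point of least norm in the intersection of all slabs that contain $z$. Then $M(z^*)\ge M(z)$. The vector $z^*$ lies in the span of the normals of the constraints that are active at $z^*$. Selecting a basis among these normals, we see that $z^*$ is the point of least norm in an intersection of at most $d+1$ boundary hyperplanes. There are at most $(KN^d)^{d+1}$ ways of selecting such hyperplanes, and each selection involves at most $d+1$ cells. Condition on these cells and apply \eqref{eq:chernoff} to the others. It follows that
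\[
\sup_zM(z)\le(d+1)\bar m+(2K_1+1)\ell\le K\ell
\]
outside an event of probability at most $(KN^d)^{d+1}e^{-R/4}$, which is below $1/2$ for $N\ge N_0(d)$. We condition the whole sample on the complement of this event. Then \eqref{eq:slab} always holds, and the bound \eqref{eq:var} loses at most a factor $2$.
\end{proof}

\subsection{Inserting the activation function}

\begin{proof}[Proof of Theorem~\ref{th:net}]
Let $f^H(x)=f(0)+\sum_kc_kH_0(w_k\cdot x-s_k)$. The $k$-th term can differ between $x$ and $y$ only if $|w_k\cdot x-s_k|\le2|x-y|$. So \eqref{eq:slab} gives $|f^H(x)-f^H(y)|\le K(|x-y|+\ell)$.

For general $\phi$ choose $\lambda$ so large that $|\phi(\lambda z)-H_0(z)|\le\ell/R$ for $|z|>\ell$, and obtain $f_N$ from $f^H$ by replacing $H_0$ with $\phi(\lambda\,\cdot)$. By \eqref{eq:mass} and \eqref{eq:slab} we have $|f_N-f^H|\le K\ell$ everywhere. Since $\ell\le N^{-(d+1)/2}$, this and \eqref{eq:var} give both bounds.

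For regular $\phi$ we have $|\phi'(z)|\le K(1+|z|)^{-4}$. Let $z_*=\int(\phi-H_0)\dd z$ and define
\[
\Phi_0(z)=\phi(z/\ell-z_*),\qquad\Phi_{j+1}(z)=\int_{-\infty}^z\Phi_j(y)\dd y,\qquad f_N(x)=f(0)+\sum_kc_k\Phi_0(w_k\cdot x-s_k).
\]
The shift by $z_*$ makes $\int(\Phi_0-H_0)\dd z=0$. With $\Omega(z)=(1+|z|/\ell)^{-2}$ we therefore have
\[
|\Phi_0'|\le K\ell^{-1}\Omega,\qquad|\Phi_0-H_0|\le K\Omega,\qquad|\Phi_1-H_1|\le K\ell\,\Omega,\qquad|\Phi_2-H_2|\le K\ell^2 .
\]
Applying \eqref{eq:slab} for $u\in\ell\mathbb Z$ shows that $\sum_k|c_k|\Omega(w_k\cdot x-s_k)\le K\ell$. Hence $f_N$ is $K$-Lipschitz. Its weights satisfy $|\beta_k|/(1+|a_k|)\ge(s_k-|z_*|)/3$, so \eqref{eq:stable} follows from \eqref{eq:mass}. Finally, put
\[
\Delta_j[\kappa](x)=\sum_kc_k\kappa(w_k)\Phi_j(w_k\cdot x-s_k)-\int\kappa(w)H_j(w\cdot x-s)\dd\pi .
\]
For $j=0,1,2$ this differs from the expression in \eqref{eq:var} by at most $K\|\kappa\|$ times $\ell$, $\ell^2$ and $\ell^2R=N^{1/2-2d}$, respectively. As $d\ge2$, each of these is at most $N^{-(d+1)/2-j}$. Thus
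\begin{equation}\label{eq:Delta}
\bE|\Delta_j[\kappa](x)|^2\le K\|\kappa\|^2[x]^\gamma N^{-d-1-2j},\qquad j=0,1,2.
\end{equation}
Since $f_N-f=\Delta_0[1]$, the proof is complete.
\end{proof}

\section{Smaller drift networks under non-degenerate noise}\label{sec:noise}

So far we bounded the term $(I)$ in \eqref{eq:gronwall} by the size of its integrand. The error $f_N-f$ oscillates on the spatial scale $1/N$, and a non-degenerate diffusion averages such oscillations out. Write $\Sigma=\sigma\sigma^\top$, and $\lambda_{\min}$ for the smallest eigenvalue.

\begin{theorem}\label{th:noise}
\textbf{(Improved rate for the drift)} Let $\phi$ be regular and let $b,\sigma$ be independent of time. Suppose that
\begin{enumerate}
\item[1)] the entries of $b$ belong to $\cR_C$, and $\sigma$ is Lipschitz,
\item[2)] $\sup_{t\le T}E[\lambda_{\min}(\Sigma(X_t))^{-n}]<\infty$ for all $n\ge1$.
\end{enumerate}
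Then for every $p\ge1$ there is a time-independent drift $b^\theta$, made of $K$-stable networks with $p$ neurons, such that for $\sigma^\theta=\sigma$
\[
\cE(X^\theta,X)\le K\,p^{-1-3/d}.
\]
If the entries of $\sigma$ also belong to $\cR_C$, they can be replaced by $K$-stable networks with $p'$ neurons in such a way that
$\cE(X^\theta,X)\le K\big(p^{-1-3/d}+(p')^{-1-1/d}\big)$.
\end{theorem}

\begin{remark}
For $d=2$ the drift needs $O(\varepsilon^{-2/5})$ neurons. Condition 2) is weaker than uniform ellipticity. It holds in a risk-neutral stochastic volatility model with correlation $|\rho|<1$ if the relative volatility of the price and the volatility of the second factor are bounded above and away from zero, because the price then has all negative moments.
\end{remark}

\begin{proof}
Choose $N$ as in the proof of Theorem~\ref{th:main}. Stable networks allow $\delta=0$ in \eqref{eq:gronwall}, and the term $(II)$ either vanishes or is estimated as before. It remains to show, for an entry $f$ of $b$ and with $\mathbb E=\bE E$, that
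\begin{equation}\label{eq:goal}
\mathbb E\sup_{t\le T}\Big|\int_0^t\Delta_0[1](X_s)\dd s\Big|^2\le KN^{-d-3}.
\end{equation}

We average the covariance over a time window of length $N^{-2}$ and set
\[
A_t=N^2\int_{t-N^{-2}}^t\Sigma(X_{s\vee0})\dd s,\qquad\kappa_t(w)=\frac2{w^\top A_tw}.
\]
By the concavity of $\lambda_{\min}$ and Jensen's inequality, $\lambda_{\min}(A_t)^{-n}$ is at most the average of $\lambda_{\min}(\Sigma(X_{s\vee0}))^{-n}$ over the window. So almost surely $A_t$ is positive definite for all $t$, and all moments of $A_t$ and $A_t^{-1}$ are bounded uniformly in $t$ and $N$. The $L^n(P)$ norm of $\Sigma(X_t)-\Sigma(X_s)$ is at most $K_n|t-s|^{1/2}$. Hence the same uniform moment bounds hold for $N(\Sigma(X_t)-A_t)$ and $N^{-1}\dot A_t$. Consequently they hold for
\begin{equation}\label{eq:kappa}
\|\kappa_t\|,\qquad N^{-1}\|\dot\kappa_t\|\qquad\text{and}\qquad N\|\tilde\kappa_t\|,\qquad
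\text{where }\tilde\kappa_t=\tfrac12\kappa_t\,w^\top(\Sigma(X_t)-A_t)w .
\end{equation}

The function $\Delta_2[\kappa]$ is of class $C^2$, since $\Phi_0$ is continuous and $\pi$ has a bounded density in $s$. Its derivatives are given by $\partial_\alpha\Delta_j[\kappa]=\Delta_{j-1}[w^\alpha\kappa]$, where $w^\alpha$ is the $\alpha$-th coordinate of $w$. We apply It\^o's formula to $U_t=\Delta_2[\kappa_t](X_t)$. Since $\frac12\kappa_tw^\top\Sigma(X_t)w=1+\tilde\kappa_t$, the result is
\begin{equation}\label{eq:ito}
\mathrm dU_t=\big(\Delta_0[1](X_t)+Y_t\big)\dd t+\mathrm dM_t,
\end{equation}
where
\begin{align*}
Y_t&=\big(\Delta_2[\dot\kappa_t]+\Delta_1[\kappa_t\,w\cdot b(X_t)]+\Delta_0[\tilde\kappa_t]\big)(X_t),\\
\mathrm dM_t&=\sum_{n=1}^{d'}\Delta_1\big[\kappa_t\,(w^\top\sigma(X_t))_n\big](X_t)\dd W^n_t .
\end{align*}
The functions in square brackets and the point $X_t$ depend only on $W$. We may therefore apply \eqref{eq:Delta} for a fixed Brownian path, and then use \eqref{eq:kappa} and H\"older's inequality. Uniformly in $t$ this gives
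\[
\mathbb E\,\Delta_0[1](X_t)^2\le KN^{-d-1},\qquad\mathbb EY_t^2+\mathbb E\langle M\rangle_T\le KN^{-d-3},\qquad\mathbb EU_t^2\le KN^{-d-5}.
\]
Next apply It\^o's formula to $U^2$. After localization, the Burkholder--Davis--Gundy inequality yields
\[
\mathbb E\sup_tU_t^2\le\mathbb EU_0^2+2\int_0^T\mathbb E\big[|U_t|\,|\Delta_0[1](X_t)+Y_t|\big]\dd t+\tfrac12\mathbb E\sup_tU_t^2+K\,\mathbb E\langle M\rangle_T .
\]
The integral is at most $KN^{-(d+5)/2}N^{-(d+1)/2}$. Hence $\mathbb E\sup_tU_t^2\le KN^{-d-3}$. Integrating \eqref{eq:ito} and using Doob's inequality for $M$ gives \eqref{eq:goal}.
\end{proof}

\section{Optimality of the exponents}\label{sec:lower}

In this section $d'=d$ and $x_0=0$, and the target equations are time-homogeneous. Let $\mathcal X_0$ be the set of solutions of \eqref{eq:sde} with $b=0$, $|\sigma-\Id|\le1/2$ and entries of $\sigma$ in $\cR_C$. Let $\mathcal X_1$ be the set of solutions with $\sigma=\Id$, $b(0)=0$ and entries of $b$ in $\cR_C$.

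\begin{theorem}\label{th:lower}
\textbf{(Lower bounds)} Let $\phi$ be regular and $C,\Lambda>0$. There is $c>0$ with the following properties.
\begin{enumerate}
\item[a)] For every $p\ge1$ there is an equation with $b=0$ and a diagonal $\sigma$ with entries in $\Gamma_C$ such that
\[
\cE(X^\theta,X)\ge c\,p^{-1-1/d}
\]
whenever the entries of $\sigma^\theta(t,\cdot)$ are $\Lambda$-stable networks with $p$ neurons and those of $b^\theta(t,\cdot)$ are $\Lambda$-Lipschitz networks of any width.
\item[b)] For every $p\ge1$ there is an equation with $\sigma=\Id$ and entries of $b$ in $\Gamma_C$ such that
\[
\cE(X^\theta,X)\ge c\,p^{-1-3/d}
\]
whenever $\sigma^\theta=\Id$ and the entries of $b^\theta$ are time-independent $\Lambda$-stable networks with $p$ neurons.
\item[c)] Let $\nu\in\{0,1\}$ and let $\varepsilon$ be sufficiently small. Let $\mathcal Y$ be any set of continuous processes such that each $X\in\mathcal X_\nu$ has some $Y\in\mathcal Y$ with $\cE(Y,X)\le\varepsilon$. Then $\log|\mathcal Y|\ge c\,\varepsilon^{-d/(d+1+2\nu)}$.
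\end{enumerate}
\end{theorem}

\begin{remark}
For large $\Lambda$, parts a) and b) match Theorems~\ref{th:main} and~\ref{th:noise} up to constant factors, already on Barron's class. Part c) concerns the class $\cR_C$ and assumes nothing about the model. It shows that deep networks, or any other family with $O(\log(1/\varepsilon))$ bits per parameter, can save at most a logarithmic factor in the number of parameters.
\end{remark}

\subsection{Test functions}

From now on $K$ depends only on $d$. Let $N\ge A\ge1$, where $A=A(d)$ is fixed below. Let $v_1,\dots,v_I$ be a maximal $(A/N)$-separated subset of the cap $\{v\in\Sp:v\cdot e_2\ge3/4\}$, and let $P_i$ be the projection onto $v_i^\perp$. For $w\in\Sp$ put $\omega_i(w)=1+N|P_iw|$. At most $K(1+r/A)^{d-1}$ indices satisfy $\omega_i(w)\le r$, and $\omega_i(v_{i'})=\omega_{i'}(v_i)\ge A/2$ for $i\ne i'$. Hence
\begin{equation}\label{eq:count}
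\sum_i\omega_i(w)^{-d}\le K,\qquad\sum_{i':\,i'\ne i}\omega_i(v_{i'})^{-d}\le KA^{-d},
\end{equation}
with $K$ independent of $A$. The pairs $(i,l)$ with $0\le l<N$ number $D=NI$. Once $A$ is fixed, $D$ is comparable to $N^d$.

A \emph{packet} at $(i,l)$ is a function
\[
\Xi_{il}(x)=(\partial_z^{2d+2}V)(Nv_i\cdot x-l,\,P_ix),
\]
where $V(z,y)$ is smooth on $\R\times v_i^\perp$, is supported in $[0,1]\times\{|y|\le1\}$, and has derivatives up to order $2d+2$ bounded by $K$. Packets are supported in the ball $B=\{|x|\le2\}$. We write $(F,\Xi)=N\int F\,\Xi\dd x$. Further, $\operatorname{err}(g;\cJ)$ denotes the uniform distance on the interval $\cJ$ from $g$ to the affine functions. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{le:packets}
Let a packet $\Xi_{il}$ be given at each pair $(i,l)$. The following bounds hold with constants independent of $A$.
\begin{enumerate}
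\item[i)] $\|\sum y_{il}\Xi_{il}\|_{L^2}^2\le KN^{-1}\sum y_{il}^2$ for all real $y_{il}$.
\item[ii)] If $w\in\Sp$ and $F(x)=g(w\cdot x)$ with $g$ continuous, then $|(F,\Xi_{il})|\le K\omega_i(w)^{-2d-2}\operatorname{err}(g;\cJ_{il})$. Here $\cJ_{il}$ is the interval with centre $(w\cdot v_i)l/N$ and half-length $\omega_i(w)/N$.
\item[iii)] If $\phi$ is regular and $F$ is a $\Lambda$-stable network with $p$ neurons, then $\sum|(F,\Xi_{il})|^{1/2}\le K_\phi(p\Lambda)^{1/2}$, where $K_\phi$ depends only on $d$ and $\phi$.
\end{enumerate}
\end{lemma}

Choose $\Psi\in C_c^\infty((0,1/4))$ such that $\psi=\Psi^{(2d+2)}$ satisfies $\int\psi(z)\cos(2\pi z)\dd z=-1$. A multiple of any non-zero, non-negative bump function will do. Choose a smooth radial function $\chi$ on $\R^{d-1}$ with integral $1$ and support in the unit ball. Set
\[
\Theta_{il}(x)=\psi(Nv_i\cdot x-l)\chi(P_ix),\qquad q^1_{il}=N^{-1}\partial_1\Theta_{il},\qquad q^2_{il}=N^{-1}\partial_2\Theta_{il}.
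\]
These functions are packets, and so are the entries of $N^{-1}\nabla q^2_{il}$. The following lemma recovers coefficients from an additive functional of Brownian motion. Its first bound does not involve the drift $g$, so no drift can hide the error that it measures.

\begin{lemma}\label{le:test}
Let $Z=\int_0^1g(t,W_t)\dd t+\int_0^1G(t,W_t)\cdot\mathrm dW_t$, where $g$ and $G$ are measurable and of linear growth. Then
\begin{equation}\label{eq:test0}
\int_{1/2}^1\sum_{i,l}\big|(G_1(t,\cdot),q^2_{il})-(G_2(t,\cdot),q^1_{il})\big|^2\dd t\le KN\,EZ^2 .
\end{equation}
If $G=0$ and $g$ does not depend on time, then
\begin{equation}\label{eq:test1}
\sum_{i,l}(g,q^2_{il})^2\le KN^3\,EZ^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let a function $q$ and a vector field $J$ be smooth with compact support in $(1/2,1)\times B$, and suppose that $\partial_tq-\frac12\Delta q+\operatorname{div}J=0$. Let $\rho(t,\cdot)$ be the density of $W_t$, and put $M_t=\int_0^t(J/\rho)(s,W_s)\cdot\mathrm dW_s$. Then $EM_1^2\le K\|J\|_{L^2}^2$.

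We claim that $E[M_t\varphi(W_t)]=\int\varphi\,q(t,\cdot)\dd x$. For $\varphi(x)=e^{i\xi\cdot x}$ both sides vanish at $t=0$ and solve $y'=-\frac12|\xi|^2y+\int\nabla\varphi\cdot J\dd x$. Uniqueness of Fourier transforms and dominated convergence extend the identity to all measurable $\varphi$ of linear growth. Together with It\^o's isometry it gives
\begin{equation}\label{eq:dual}
\Big|\iint(gq+G\cdot J)\dd x\dd t\Big|=|E[ZM_1]|\le K(EZ^2)^{1/2}\|J\|_{L^2}.
\end{equation}

For \eqref{eq:test0} take $q=0$ and the divergence-free field $J=\sum y_{il}(t)(q^2_{il}e_1-q^1_{il}e_2)$ with $y_{il}\in C_c^\infty((1/2,1))$. By Lemma~\ref{le:packets}~i), $\|J\|_{L^2}^2\le KN^{-1}\int\sum y_{il}^2\dd t$.

For \eqref{eq:test1} fix $\zeta\in C_c^\infty((1/2,1))$ with integral $1$. With constants $y_{il}$ take
\[
q=\zeta(t)\sum y_{il}q^2_{il},\qquad J=\tfrac12\nabla q-N^{-1}\zeta'(t)\sum y_{il}\Theta_{il}\,e_2 .
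\]
Now $\|J\|_{L^2}^2\le KN\sum y_{il}^2$. In both cases the claim follows by maximizing \eqref{eq:dual} over $y$ of norm one.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\emph{Rescaling.} Let $\lambda=\lambda(d)\le1/(6d)$ be a small number, fixed below. For $T_0\le T\wedge1$, the process $X_{T_0t}/\sqrt{T_0}$ has the coefficients $\sqrt{T_0}\,b(T_0t,\sqrt{T_0}x)$ and $\sigma(T_0t,\sqrt{T_0}x)$. This substitution multiplies Lipschitz constants by at most $\sqrt{T_0}$ and does not increase the sum in \eqref{eq:stable}. The original error is at least $T_0$ times the rescaled error on $[0,1]$. Fix $T_0$ with $\Lambda\sqrt{T_0}\le\lambda$. We may then assume that $T=1$ and that all entries of $b^\theta$ and $\sigma^\theta$ are $\lambda$-Lipschitz. Undoing the substitution multiplies the class constant of a target by at most $1/T_0$. So we construct targets with constant $\alpha=\lambda\wedge(CT_0/2)$.

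\emph{The targets.} For signs $\tau=(\tau_{il})$ let $g_i$ be the $N$-periodic function that equals $\tau_{il}\sin(2\pi z)/(2\pi)$ on $[l,l+1]$, $0\le l<N$. Put
\[
f_\tau(x)=\frac\alpha D\sum_{i=1}^Ig_i(Nv_i\cdot x).
\]
This function is $\alpha$-Lipschitz, is bounded by $\alpha/N$, vanishes at $0$ and belongs to $\cR_\alpha$. Integration by parts shows that the pairing of $g_i(Nv_i\cdot x)$ with $q^2_{il}$ equals $(v_i\cdot e_2)\tau_{il}$. By Lemma~\ref{le:packets}~ii) and \eqref{eq:count}, the other directions contribute at most $KA^{-d}$ in total. We fix $A$ so that this is at most $1/4$, and obtain
\begin{equation}\label{eq:signal}
\tau_{il}\,(f_\tau,q^2_{il})\ge\frac\alpha{2D}\qquad\text{for all }i,l.
\end{equation}
Let $X^\tau$ solve
\[
\mathrm dX=\mathrm dW+e_1f_\tau(X)\dd W^1\quad(\nu=0),\qquad\text{or}\qquad\mathrm dX=\mathrm dW+e_1f_\tau(X)\dd t\quad(\nu=1).
\]
Part a) uses $\nu=0$ and part b) uses $\nu=1$. Put $\eta=\alpha D^{-1/2}N^{-1/2-\nu}$.

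\emph{Linearization.} Let $Y$ solve an SDE with $\lambda$-Lipschitz entries. Let $Y^\circ$ be the It\^o process obtained by evaluating the same coefficients at $W_t$ in place of $Y_t$. In the norm $\|Y\|_*^2=E|Y_1|^2+\int_0^1E|Y_t|^2\dd t$, It\^o's isometry gives $\|Y-Y^\circ\|_*\le3d\lambda\|Y-W\|_*$. In particular $\|Y-W\|_*\le2\|Y^\circ-W\|_*$. For two such solutions $X$ and $Y$ the triangle inequality then yields
\begin{equation}\label{eq:lin}
\|Y^\circ-X^\circ\|_*\le2\|Y-X\|_*+12d\lambda\|X^\circ-W\|_* .
\end{equation}

Call $\tau$ \emph{good} if $\|(X^\tau)^\circ-W\|_*\le8\eta$. For $t\le1$ the integral $\int_0^tg_i(Nv_i\cdot W_s)\dd W_s^1$ has $L^2$ norm at most $1$. Let $u_i''=g_i$ with $u_i(0)=u_i'(0)=0$. Then $|u_i'|\le1$, so
\[
\int_0^tg_i(Nv_i\cdot W_s)\dd s=\frac2{N^2}u_i(Nv_i\cdot W_t)-\frac2N\int_0^tu_i'(Nv_i\cdot W_s)\,v_i\cdot\mathrm dW_s
\]
has $L^2$ norm at most $4/N$. Suppose that the signs are random, with rows $(\tau_{il})_l$ that are symmetric and independent over $i$. Then mixed terms vanish, and
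\[
\bE\|(X^\tau)^\circ-W\|_*^2\le32\alpha^2D^{-2}IN^{-2\nu}=32\eta^2 .
\]
Thus $\tau$ is good with probability at least $1/2$. In particular at least half of all sign patterns are good, and there is a good pattern that does not depend on $l$.

Let $\tau$ be good and let $Y$ be as above. For $\nu=1$ assume that $Y$ has diffusion matrix $\Id$ and a time-independent drift. Apply Lemma~\ref{le:test} to the first component $Z$ of $Y_1^\circ-(X^\tau)_1^\circ$, and consider the condition
\begin{itemize}
\item[$(*)$] the sum in \eqref{eq:test0} for every $t$ (if $\nu=0$), or the sum in \eqref{eq:test1} (if $\nu=1$), is at least $\alpha^2/(32D)$.
\end{itemize}
It implies $EZ^2\ge c_0^2\eta^2$, where $c_0\in(0,1]$ depends only on $d$. We now fix $\lambda=c_0/(192d)$. Then \eqref{eq:lin} gives $\|Y-X^\tau\|_*\ge c_0\eta/4$. Hence $(*)$ implies
\begin{equation}\label{eq:sep}
\cE(Y,X^\tau)\ge c_0^2\eta^2/32\ge c\,N^{-d-1-2\nu}.
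\end{equation}

\emph{Parts a) and b).} Take a good pattern that does not depend on $l$, and let $Y=X^\theta$. Let $F$ be a $\Lambda$-stable network with $p$ neurons and $j\in\{1,2\}$. By Lemma~\ref{le:packets}~iii), the number of pairs with $|(F,q^j_{il})|>\alpha/(8D)$ is at most $K_\phi(8p\Lambda D/\alpha)^{1/2}$. Let $N\ge A$ be the smallest integer for which this is at most $D/4$. Then $N^d$ is at most a constant times $p$.

In part a) we have $G_1=\sigma^\theta_{11}-1-f_\tau$ and $G_2=\sigma^\theta_{12}$. At each time, both networks have coefficients at most $\alpha/(8D)$ on at least $D/2$ pairs. Constants pair to zero with packets. By \eqref{eq:signal}, each of these pairs contributes at least $\alpha^2/(16D^2)$ to the sum in \eqref{eq:test0}, so $(*)$ holds. In part b) the same argument applies to $g=b^\theta_1-f_\tau$. Thus \eqref{eq:sep} gives the asserted bounds for $X^\tau$.

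It remains to place the coefficients in $\Gamma_C$. Since $\tau$ does not depend on $l$, after undoing the rescaling every entry is a finite sum $\sum F_je^{i\xi_j\cdot x}$ with $\sum|\xi_j||F_j|\le C/2$. Multiply $\sigma$ in part a), or $b$ in part b), by $e^{-\delta^2|x|^2}$. The Barron integral is then at most $\sum|F_j|(|\xi_j|+K\delta)$, which is at most $C$ for small $\delta$. By \eqref{eq:gronwall} and dominated convergence, the modified solutions tend to the original one in $\cE$ as $\delta\to0$. Since $\cE^{1/2}$ satisfies the triangle inequality, the bounds persist for small $\delta$ with $c/4$ in place of $c$.

\emph{Part c).} By Hoeffding's inequality, at most $2^De^{-D/8}$ patterns lie within Hamming distance $D/4$ of a given one. A greedy choice therefore produces at least $\frac12e^{D/8}$ good patterns, any two of which differ in at least $D/4$ places. For two of them, \eqref{eq:signal} gives $\sum(f_{\tau'}-f_\tau,q^2_{il})^2\ge\alpha^2/(4D)$. So $(*)$ and \eqref{eq:sep} hold for $Y=X^{\tau'}$. Let $N$ be the largest integer with $cN^{-d-1-2\nu}>4\varepsilon$. No element of $\mathcal Y$ can then approximate two of these solutions. Hence $\log|\mathcal Y|\ge D/8-\log2$, which is of order $\varepsilon^{-d/(d+1+2\nu)}$. \qed

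\begin{remark}
The dual form of Lemma~\ref{le:packets}~i) is $\sum(F,\Xi_{il})^2\le KN\|F\|_{L^2(B)}^2$. So $(*)$ also shows that the drift $f_\tau$ in part b) has squared $L^2(B)$ distance at least $cp^{-1-1/d}$ from every $\Lambda$-stable network with $p$ neurons. The networks of Theorem~\ref{th:noise} nevertheless reproduce the paths with error $O(p^{-1-3/d})$.
\end{remark}

\section{Possible variants}\label{sec:variants}

Time may be used as an input of the networks. Suppose that the entries of $b$ and $\sigma$, as functions of $(t,x)$, belong to the class $\cR_C$ on $\R^{1+d}$. Theorem~\ref{th:net} in dimension $d+1$ and \eqref{eq:gronwall} then give one network per entry, with constant weights and error $O(p^{-1-1/(d+1)})$. Under mere continuity in time, Theorem~\ref{th:main} controls the width but not the number of time intervals.

For regular $\phi$ our networks have Lipschitz constants and values at the origin that are bounded uniformly in $p$. In the time-homogeneous case, an Euler scheme with step $\Delta t$ therefore adds a mean square error $O(\Delta t)$ at the grid points, with a constant that is independent of the width.

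\section{Conclusion}\label{sec:conclusion}

For stable networks with the usual sigmoids, a mean square path error $\varepsilon$ on Barron's class requires a width of exact order $\varepsilon^{-d/(d+1)}$ in the worst case. When only a time-homogeneous drift has to be represented and the noise is non-degenerate, the exact order is $\varepsilon^{-d/(d+3)}$. In a non-degenerate model, most neurons should thus go to the diffusion coefficient. We have not optimized the constants, which depend on the dimension. We also leave open whether networks without any stability constraint can do better on the smaller class $\Gamma_C$.

\appendix
\section{Details on the test functions}\label{app}

\begin{proof}[Proof of Lemma~\ref{le:packets}]
i) Let $F_i=\sum_ly_{il}\Xi_{il}$. The summands have essentially disjoint supports of volume at most $K/N$, so $\|F_i\|_{L^2}^2\le KN^{-1}\sum_ly_{il}^2$. For a unit vector $e\perp v_i$, the Fourier multiplier $(N\,\xi\cdot e/\xi\cdot v_i)^d$ replaces $\partial_z^{2d+2}V$ by $\partial_z^{d+2}(e\cdot\nabla_y)^dV$ in each packet. The resulting function obeys the same bound. Letting $e$ run through an orthonormal basis of $v_i^\perp$ and using $|\xi\cdot v_i|\le|\xi|$, we find
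\[
\int\omega_i(\xi/|\xi|)^{2d}|\hat F_i(\xi)|^2\dd\xi\le KN^{-1}\sum_ly_{il}^2 .
\]
By Cauchy--Schwarz and \eqref{eq:count}, $|\sum_i\hat F_i|^2\le K\sum_i\omega_i^{2d}|\hat F_i|^2$. Plancherel's theorem gives the claim.

ii) Let $w'=P_iw$. A change of variables shows that
\[
(F,\Xi_{il})=\iint g\Big(\frac{(w\cdot v_i)(z+l)}N+w'\cdot y\Big)\,\partial_z^{2d+2}V(z,y)\dd z\dd y .
\]
On the support of $V$ the argument of $g$ lies in $\cJ_{il}$. Affine functions $g$ give zero, so we may assume that $|g|\le\operatorname{err}(g;\cJ_{il})$ on $\cJ_{il}$. This settles the case $N|w'|\le1$. Otherwise note that, in the sense of distributions, $\partial_z$ acts on the first factor as $\frac{w\cdot v_i}{N|w'|^2}\,w'\cdot\nabla_y$. Integrating by parts, we may replace each $\partial_z$ in the second factor by this operator. This gains the factor $(N|w'|)^{-2d-2}$.

iii) Consider one neuron $F(x)=\phi(a\cdot x+\beta)$. We may assume $a\ne0$. Put
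\[
w=a/|a|,\qquad\cJ_0=[\beta-3|a|,\beta+3|a|],\qquad u=\operatorname{dist}(0,\cJ_0).
\]
We first show that every family of disjoint closed intervals $\cJ\subset\cJ_0$ satisfies
\begin{equation}\label{eq:variation}
\sum_\cJ\operatorname{err}(\phi;\cJ)^{1/2}\le K_\phi(1+u)^{-1}.
\end{equation}
At most one interval contains $0$. This requires $u=0$, and it contributes at most $\|\phi\|_\infty^{1/2}$. For any other interval let $z_\cJ$ be the end point nearer to $0$. Linear interpolation at the end points gives
\[
\operatorname{err}(\phi;\cJ)\le\int_\cJ|z-z_\cJ|\,|\phi''|(\mathrm dz)\le\int_\cJ\frac{\mathrm dz}{(1+|z|)^2}\cdot\int_\cJ(1+|z|)^2|\phi''|(\mathrm dz).
\]
The first factors sum to at most $2$. By regularity the second factors sum to at most $K_\phi(1+u)^{-2}$. So \eqref{eq:variation} follows from Cauchy--Schwarz.

The intervals $\cJ_{il}$ lie in $[-3,3]$. For fixed $i$ they can be divided into at most $K\omega_i(w)$ families of disjoint intervals. If $|w\cdot v_i|\ge1/2$, use the residue classes of $l$ modulo $\lceil5\omega_i(w)\rceil$. Otherwise $N\le2\omega_i(w)$, and singletons will do. Part ii) for $g(z)=\phi(|a|z+\beta)$, together with \eqref{eq:variation} and \eqref{eq:count}, now yields
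\[
\sum_{i,l}|(F,\Xi_{il})|^{1/2}\le\frac{K_\phi}{1+u}\sum_i\omega_i(w)^{-d}\le K_\phi\Big(1+\frac{|\beta|}{1+|a|}\Big)^{-1},
\]
where we used $|\beta|\le u+3|a|$. For a network, the square root is subadditive and the constant term contributes nothing. Multiply the last bound by $|c_k|^{1/2}$, sum over $k$, and apply Cauchy--Schwarz and \eqref{eq:stable}.
\end{proof}

\end{document}
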